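# On the Convergence of a Jacobi Iteration for Interval Algebraic Equations: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the system $\mathbf A\times\mathbf x=\mathbf b$ in directed (Kaucher) interval arithmetic. Markov, Popova and Ullrich showed that it is solvable, and that Kupriyanova's iteration converges from every starting vector, if the inverse of the diagonal part of $\mathbf A$ and the off-diagonal part of $\mathbf A$ both have norm less than one. We derive this theorem directly from the multiplication table. Along a straight segment each endpoint of the iteration map traces a broken line, whose slopes can be read off from $\mathbf A$. No inequality for interval products is needed. The proof requires only an invertible diagonal and strict diagonal dominance by rows, and also gives uniqueness and an error bound.

## 1 Introduction

An *algebraic* (or *formal*) solution of a linear system with an interval $n\times n$ matrix $\mathbf A$ and an interval right-hand side $\mathbf b$ is an interval vector $\mathbf x$ for which

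$$\mathbf A\times\mathbf x=\mathbf b \tag{1}$$

holds exactly. It is sought among directed intervals, whose endpoints may come in either order [1]. Such solutions serve to estimate the united, tolerable and controlled solution sets [2], [8].

L. Kupriyanova [2] proposed an iteration of Jacobi type for (1). S. Markov, E. Popova and Ch. Ullrich [4, Proposition 3.1] showed that it converges to a solution, for every $\mathbf b$ and every starting vector, if the diagonal part $\mathbf D$ of $\mathbf A$ is invertible and

$$\|\mathbf D^{-1}\|<q<1,\qquad \|\mathbf A-_h\mathbf D\|<q<1. \tag{2}$$

(The notation is recalled below.) This and related iterations were studied further by S. Markov [3], by M. Sainz, E. Gardeñes and L. Jorba [6], and by S. Shary [9].

The argument in [4] rests on the inequality

$$\|\mathbf c\times\mathbf x-_h\mathbf c\times\mathbf y\|\le\|\mathbf c\|\,\|\mathbf x-_h\mathbf y\|, \tag{3}$$

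which is stated there without proof and applied twice in matrix form. It carries the difficulty, since multiplication is not distributive and $\mathbf c$ cannot be taken out of the difference. For proper intervals, (3) can be deduced from inclusion monotonicity and subdistributivity; see [5]. For directed intervals, monotonicity is obtained from a minimax representation of the product, and subdistributivity reverses when $\mathbf c$ is improper; see [9, Section 2].

The present note avoids both (3) and this theory. Its aims are:

i) to read off from the multiplication table the three elementary facts that are needed;

ii) to deduce from them, in one step and with real numbers only, that the iteration map is a contraction whose fixed point solves (1).

The plan of proving a contraction in the maximum norm is that of [4]. Bounding a continuous piecewise affine function by the slopes of its pieces is a classical device; see [7, Chapter 2]. Our contribution is its use on the whole iteration map in place of interval estimates, which we have not seen elsewhere (we have not had the full texts of [3] and [6] for comparison). No novelty is claimed for the convergence statement itself.

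## 2 Arithmetic of directed intervals

Let $D$ be the set of all pairs $\mathbf x=[x^-,x^+]$ of real numbers, called endpoints. Put

$$\mathbf x+\mathbf y=[x^-+y^-,\,x^++y^+],\qquad \mathbf x-_h\mathbf y=[x^--y^-,\,x^+-y^+],$$

$$-\mathbf x=[-x^+,-x^-],\qquad \|\mathbf x\|=\max\{|x^-|,|x^+|\}.$$

For vectors let $\|\mathbf x\|=\max_i\|\mathbf x_i\|$. Thus $D^n$, with $+$, $-_h$ and $\|\cdot\|$, is just $R^{2n}$ with its usual sum, difference and maximum norm.

The plane $D$ is the union of the four closed quadrants

$$P=\{x^-,x^+\ge0\},\quad Z=\{x^-\le0\le x^+\},\quad N=\{x^-,x^+\le0\},\quad \overline Z=\{x^+\le0\le x^-\}.$$

The product $\mathbf c\times\mathbf x$ is defined by Kaucher's table [1], [9, Table 1], in which

$$m=\min\{c^-x^+,\,c^+x^-\},\qquad M=\max\{c^-x^-,\,c^+x^+\}.$$

| | $\mathbf x\in P$ | $\mathbf x\in Z$ | $\mathbf x\in N$ | $\mathbf x\in\overline Z$ |
|---|---|---|---|---|
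| $\mathbf c\in P$ | $[c^-x^-,c^+x^+]$ | $[c^+x^-,c^+x^+]$ | $[c^+x^-,c^-x^+]$ | $[c^-x^-,c^-x^+]$ |
| $\mathbf c\in Z$ | $[c^-x^+,c^+x^+]$ | $[m,M]$ | $[c^+x^-,c^-x^-]$ | $[0,0]$ |
| $\mathbf c\in N$ | $[c^-x^+,c^+x^-]$ | $[c^-x^+,c^-x^-]$ | $[c^+x^+,c^-x^-]$ | $[c^+x^+,c^+x^-]$ |
| $\mathbf c\in\overline Z$ | $[c^-x^-,c^+x^-]$ | $[0,0]$ | $[c^+x^+,c^-x^+]$ | $[M,m]$ |

This is the product adopted in [4]; a misprint there is discussed at the end of Section 3. We call $\mathbf c$ *invertible* if $c^-c^+>0$, and then write $\mathbf c^{-1}=[1/c^-,1/c^+]$. In [4] this interval is denoted by $1/\overline{\mathbf c}$.

**Proposition 2.1** *Let $\mathbf c\in D$.*

*i) Each endpoint of $\mathbf c\times\mathbf x$ is an endpoint of $\mathbf x$ multiplied by $0$, $c^-$ or $c^+$.*

*ii) The map $\mathbf x\mapsto\mathbf c\times\mathbf x$ is continuous.*

*iii) If $\mathbf c$ is invertible, the multiplications by $\mathbf c$ and by $\mathbf c^{-1}$ are mutually inverse maps of $D$.*

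**Proof.** i) Every entry of the table has this form.

ii) The entries are continuous and the quadrants are closed, so it is enough that the table is unambiguous where quadrants meet. Setting $x^-=0$ makes the columns $P,Z$ agree, and also the columns $N,\overline Z$. Setting $x^+=0$ does the same for $Z,N$ and for $\overline Z,P$. (Wherever $m$ and $M$ occur, the two products in $m$ are $\le0$ and those in $M$ are $\ge0$. So if one product vanishes, the extremum is the other.) The rows agree likewise, since the table is symmetric in $\mathbf c$ and $\mathbf x$.

iii) Let $c^-,c^+>0$. By row $P$, multiplication by $\mathbf c$ scales the two endpoints of $\mathbf x$ by positive factors that depend only on the quadrant of $\mathbf x$. It therefore preserves each quadrant, and on that quadrant multiplication by $\mathbf c^{-1}$ uses the reciprocal factors. The case of negative endpoints follows, because $(-\mathbf c)^{-1}=-(\mathbf c^{-1})$, and rows $P$ and $N$ give $(-\mathbf c)\times\mathbf x=\mathbf c\times(-\mathbf x)=-(\mathbf c\times\mathbf x)$ for $\mathbf c\in P$. □

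For $\mathbf A=(\mathbf a_{ij})\in D^{n\times n}$ and $\mathbf x\in D^n$ one sets

$$(\mathbf A\times\mathbf x)_i=\sum_j\mathbf a_{ij}\times\mathbf x_j,\qquad \|\mathbf A\|=\max_i\sum_j\|\mathbf a_{ij}\|.$$

The operation $-_h$ acts on matrices entrywise.

## 3 Application to interval algebraic systems

Suppose that all $\mathbf a_{ii}$ are invertible, and put $\mathbf D=\operatorname{diag}(\mathbf a_{ii})$, $\mathbf D^{-1}=\operatorname{diag}(\mathbf a_{ii}^{-1})$. The iteration of [2], [4] is

$$\mathbf x^{(k+1)}=\mathbf B(\mathbf x^{(k)}),\qquad \mathbf B_i(\mathbf x)=\mathbf a_{ii}^{-1}\times\Big(\mathbf b_i-_h\sum_{j\ne i}\mathbf a_{ij}\times\mathbf x_j\Big). \tag{4}$$

In matrix form, $\mathbf B(\mathbf x)=\mathbf D^{-1}\times(\mathbf b-_h(\mathbf A-_h\mathbf D)\times\mathbf x)$. Let

$$\kappa=\max_i\ \|\mathbf a_{ii}^{-1}\|\sum_{j\ne i}\|\mathbf a_{ij}\|.$$

The condition $\kappa<1$ is strict diagonal dominance by rows. Under (2) we have $\kappa\le\|\mathbf D^{-1}\|\,\|\mathbf A-_h\mathbf D\|<q^2<1$, so the following statement contains the theorem of [4].

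**Proposition 3.1** *Let $\mathbf A\in D^{n\times n}$ have invertible diagonal entries, and let $\kappa<1$. Then for every $\mathbf b\in D^n$ the system (1) has exactly one solution $\mathbf x^*\in D^n$. For every $\mathbf x^{(0)}\in D^n$ the iterates (4) converge to it, and*

$$\|\mathbf x^{(k)}-_h\mathbf x^*\|\le\kappa^k\,\|\mathbf x^{(0)}-_h\mathbf x^*\|,\qquad k=1,2,\dots$$

**Proof.** Join $\mathbf x,\mathbf y\in D^n$ by the straight segment $\mathbf z(t)$ in $R^{2n}$:

$$z_j^\pm(t)=(1-t)\,x_j^\pm+t\,y_j^\pm,\qquad 0\le t\le1.$$

Fix $i$, and let $f(t)$ be the first (or the second) endpoint of $\mathbf B_i(\mathbf z(t))$. By Proposition 2.1 i), at each $t$ the number $f(t)$ is the value of one of the finitely many affine functions

$$\alpha\Big(b_i^\pm-\sum_{j\ne i}\alpha_j\,z_j^\pm(t)\Big),\qquad \alpha\in\{0,\,1/a_{ii}^-,\,1/a_{ii}^+\},\quad \alpha_j\in\{0,\,a_{ij}^-,\,a_{ij}^+\},$$

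where the signs $\pm$ are chosen independently. Each of these functions has slope at most $\kappa\|\mathbf x-_h\mathbf y\|$ in absolute value.

The distinct lines in this family cross at only finitely many values of $t$. By Proposition 2.1 ii), $f$ is continuous, so between consecutive crossings it cannot pass from one line to another. Its graph is therefore a broken line with the above slopes, and $|f(1)-f(0)|\le\kappa\|\mathbf x-_h\mathbf y\|$. As this holds for all $2n$ endpoints,

$$\|\mathbf B(\mathbf x)-_h\mathbf B(\mathbf y)\|\le\kappa\,\|\mathbf x-_h\mathbf y\|. \tag{5}$$

Banach's argument in $R^{2n}$ now applies. By (5), the distances between successive iterates are bounded by a geometric progression with ratio $\kappa<1$. So the iterates converge, and by continuity their limit $\mathbf x^*$ is a fixed point of $\mathbf B$. Inequality (5) also excludes a second fixed point and gives the error bound.

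Finally, by Proposition 2.1 iii), the equality $\mathbf x_i=\mathbf B_i(\mathbf x)$ is equivalent to

$$\mathbf a_{ii}\times\mathbf x_i=\mathbf b_i-_h\sum_{j\ne i}\mathbf a_{ij}\times\mathbf x_j,$$

which is the $i$-th equation of (1). Hence the fixed points of $\mathbf B$ are exactly the solutions of (1). □

**Remark** (not used in the proof). The product in [4] is declared to be Kaucher's. However, the last two lines of formula (6) there, as printed, ignore the direction of the factor whose endpoints have opposite signs. They apply the entries for $Z$ to the interior of $\overline Z$ as well. This has to be read as a misprint, since the theorem would otherwise fail. Take

$$\mathbf c=[\tfrac12,0],\qquad \mathbf A=\begin{pmatrix}2&\mathbf c\\-\tfrac12&2\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}[1,32]\\0\end{pmatrix},$$

where a real number $a$ stands for $[a,a]$. Then (2) holds with $q=3/4$. For $\mathbf x_2=[u,v]$, the printed rule makes $\mathbf c\times\mathbf x_2$ equal to $[u/2,0]$ on $P$, to $[0,v/2]$ on $N$, and to $0$ elsewhere. The second equation gives $\mathbf x_1=[4v,4u]$, so the first becomes

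$$[8v,8u]+\mathbf c\times\mathbf x_2=[1,32].$$

The second endpoints force $u=4$. The first endpoints then require $8v+2=1$ with $v\ge0$, or $8v=1$ with $v<0$, and both are impossible.

## 4 Numerical procedure

Write $e_k=\|\mathbf x^{(k)}-_h\mathbf x^*\|$ and $\delta_k=\|\mathbf x^{(k)}-_h\mathbf x^{(k-1)}\|$. Under the assumptions of Proposition 3.1, inequality (5) gives $e_k\le\kappa e_{k-1}\le\kappa(\delta_k+e_k)$, that is, $e_k\le\kappa\delta_k/(1-\kappa)$. This supplies the algorithm of [4] with the usual stopping rule for a tolerance $\varepsilon>0$:

1. Verify that $a_{ii}^-a_{ii}^+>0$ for all $i$, and that $\kappa<1$.

2. Choose any $\mathbf x^{(0)}\in D^n$ and iterate by (4).

3. Stop at the first $k\ge1$ with $\kappa\delta_k\le(1-\kappa)\varepsilon$.

In exact arithmetic the procedure terminates, since $\delta_k\to0$. Every endpoint of the last iterate is then within $\varepsilon$ of the corresponding endpoint of $\mathbf x^*$.
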